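# A Short Proof of Differential Location Privacy for PriCSS

Claude

*Autonomous unpublished manuscript*

***Abstract*—PriCSS is an auction of Jin and Zhang that recruits spectrum-sensing participants by repeatedly running the exponential mechanism. Their main theorem says that the winner list is differentially private when one claimed cost changes and the task bundles stay fixed. The existing proof combines likelihood-ratio estimates with a tail bound for an adaptive random process. In this paper, we replace both by one short induction that uses only Bernoulli's inequality. Let $a$ be the selection parameter times the width of the cost range. We prove $(\max\{a,(e^a-1)\ln(1/\delta)\},\delta)$-differential privacy for all $a>0$ and $0<\delta<1$. This implies the original bound when $a\le1$, a condition that the original proof also assumes. We further show that the original bound can fail if $a$ is unrestricted.**

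## I. Introduction

Crowdsourced spectrum sensing lets a spectrum administrator pay mobile users to measure channels at chosen places. A reverse auction is a natural way to hire these users. However, a user's cost depends on how far the user must travel, so announcing the winners can reveal where they live or work.

Jin and Zhang [1] address this risk with PriCSS, which draws winners one at a time and favors low costs. Let $\varepsilon'$ be its selection parameter and $\Delta$ the width of the cost range. Their privacy theorem [1, Theorem 3] gives

$$\big((e-1)\,\varepsilon'\Delta\ln(e/\delta),\ \delta\big)\text{-differential location privacy} \tag{1}$$

for $\delta\le1/2$. The condition $\varepsilon'\Delta\le1$ is absent from their statement but is imposed in the proof, just before their Eq. (16).

The difficulty is that one participant's cost influences every round in which that participant is eligible, while (1) does not depend on the number of rounds. The proof in [1] reduces this difficulty to a tail bound of Gupta et al. [2], which it cites.

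This paper gives a self-contained proof that needs no tail bound. The idea is that lowering one cost can at worst raise the probability of an event to the power $e^{\varepsilon'\Delta}$. This statement can be proved directly by induction on the rounds. Our contributions are as follows.

- **A simpler proof.** The induction step is one application of Bernoulli's inequality. Applying the result to an event and to its complement gives both directions of differential privacy. Section V-A contains the whole argument.
- **Full strength.** We recover (1) for the ordered winner list, with the same neighboring inputs and the same condition $\varepsilon'\Delta\le1$ as in [1]. It follows from a bound that is smaller in this range and valid for every $\varepsilon'>0$.
- **Tightness.** The exponent $e^{\varepsilon'\Delta}$ is optimal for ordered lists. Without a restriction on $\varepsilon'\Delta$, (1) is false even for the unordered winner set.

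We do not revisit the social-cost and truthfulness results of [1].

## II. Related Work

This section compares our argument with the closest earlier ones.

The exponential mechanism is due to McSherry and Talwar [3]. Gupta et al. [2] showed that its repeated use in greedy covering incurs a privacy loss independent of the number of rounds. Their argument, which [1] follows, is the simplest earlier route to (1) that we know. It has four steps.

1. Factor the likelihood ratio of a fixed output, and treat the two directions separately.
2. In the harder direction, write each ratio of normalizing constants as an exponential moment, and linearize it.
3. Prove by backward induction that, for coins with adaptively chosen biases, the biases preceding the first head sum to more than $q$ with probability at most $e^{-q}$.
4. Split the outputs into good and bad ones, and sum over them.

The same plan appears in private learning [4], including the 2026 treatment of Bun and Fang [5]. It also appears in submodular maximization, where Chaturvedi et al. [6] repair the more general tail bound needed there. Our proof retains from [2] the idea of inducting over the remaining rounds. In contrast to that work, we induct on the probability of the event itself. The induction takes the place of step 3, and steps 1, 2 and 4 give way to two lines of algebra about a pair of numbers.

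Ghazi et al. [7] give a short proof of the easier direction, our Eq. (6). They obtain two-sided privacy by subsampling the input, which changes the mechanism. The hypotheses of our Lemma 1 are their monotonicity and bounded realized sensitivity assumptions, written multiplicatively. Our conclusion covers both directions for the unchanged mechanism.

Target charging, introduced by Cohen and Lyu [8] and refined by Liu et al. [9], handles much more general sequences of private computations. It combines a decomposition of each step, a tail bound and a composition theorem. We need none of these here.

Inequalities between powers of event probabilities are familiar from Mironov's work on Rényi differential privacy [10]. The case distinction that produces the additive $\delta$ in Eq. (5) comes from there. We have not seen Lemma 1 or its proof in earlier work.

## III. System and Adversary Models

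### A. System Model

We use the model of [1]. A trusted administrator has a finite set $\mathcal T$ of sensing subtasks. Participant $i\in\{1,\dots,n\}$ offers to perform a bundle $L_i\subseteq\mathcal T$ at a claimed cost $c_i\in[c_{\min},c_{\max}]$. The bundles cover $\mathcal T$, and $\Delta=c_{\max}-c_{\min}>0$.

In [1], a bundle contains at most $\gamma$ subtasks, no two from the same task. Our privacy proof does not use these limits.

### B. Adversary Model

The adversary sees the winners in the order of their selection. Claimed costs, their sum and the payments are not published. A guarantee for this ordered list also holds for the unordered winner set, since every event about the set is an event about the list.

As in the proof in [1], a location is protected through the cost that it determines. Two inputs are *neighbors* if they have the same bundles and differ in at most one claimed cost.

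## IV. Participant Selection in PriCSS

### A. Background

**Definition 1** ([11])**.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if

$$\Pr[\mathcal M(c)\in\mathcal S]\le e^{\epsilon}\Pr[\mathcal M(c')\in\mathcal S]+\delta$$

for every ordered pair of neighbors $c,c'$ and every set $\mathcal S$ of outputs. For the neighbors of Section III-B, this is the *differential location privacy* of [1].

Our only tool is Bernoulli's inequality, which says that a convex power lies above its tangent at $1$:

$$t^{\mu}\ge1+\mu(t-1)\qquad(t\ge0,\ \mu\ge1). \tag{2}$$

### B. The Selection Rule

Fix $\varepsilon'>0$. Algorithm 1 of [1] starts from an empty winner list and repeats the following steps until $\mathcal T$ is covered.

1. For each $i$, let $Q_i$ be the part of $L_i$ that the current winners do not cover. Call $i$ *eligible* if $Q_i\ne\varnothing$.
2. Draw an eligible $i$ with probability proportional to $\exp(-\varepsilon'c_i/|Q_i|)$, and append $i$ to the list.

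We write $\mathcal M(c)$ for the final list. Note that eligibility does not depend on the costs, and that a winner is never eligible again.

## V. Privacy Analysis

In this section, we prove the privacy theorem and then record an extension with the same proof.

### A. Differential Location Privacy

Consider a finite rooted tree with positive edge weights. A random walk starts at the root and repeatedly moves to a child, chosen with probability proportional to the edge weight, until it reaches a leaf.

**Lemma 1.** *Let $\lambda\ge1$. Multiply each edge weight by a factor of at least $1$, so that the product of the factors along every root-to-leaf path is at most $\lambda$. Let $x$ and $y$ be the probabilities that the walk ends in a given set $\mathcal S$ of leaves before and after this change. Then $y\ge x^{\lambda}$.*

*Proof:* We use induction on the height of the tree, for all $\lambda$ at once. If the root is a leaf, then $x=y\in\{0,1\}$ and the claim holds. It also holds if $x=0$, so assume $x>0$.

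Let the $i$th edge out of the root have original weight $w_i$ and factor $\rho_i\in[1,\lambda]$. Let $x_i$ and $y_i$ be the two probabilities for a walk started at the $i$th child. Then

$$x=\frac{\sum_i w_ix_i}{\sum_i w_i},\qquad y=\frac{\sum_i\rho_iw_iy_i}{\sum_i\rho_iw_i}.$$

Below the $i$th child, the factors along any path have product at most $\lambda/\rho_i$. Hence

$$y_i\ \ge\ x_i^{\lambda/\rho_i}\ \ge\ x^{\lambda}\Big(\frac{x_i}{x}\Big)^{\lambda/\rho_i}\ \ge\ x^{\lambda}\Big[1+\frac{\lambda}{\rho_i}\Big(\frac{x_i}{x}-1\Big)\Big]. \tag{3}$$

The first step is the induction hypothesis. The second is $x^{\lambda/\rho_i}\ge x^\lambda$, which holds because $x\le1$ and $\rho_i\ge1$. The third is (2).

Multiply (3) by $\rho_iw_i$ and sum over $i$. Since $\sum_iw_i(x_i/x-1)=0$, we get $\sum_i\rho_iw_iy_i\ge x^\lambda\sum_i\rho_iw_i$, that is, $y\ge x^\lambda$. ■

**Theorem 2.** *Let $a=\varepsilon'\Delta>0$ and $0<\delta<1$. With fixed bundles and a change in one claimed cost, the ordered winner list of PriCSS is $(\epsilon^*,\delta)$-differentially private, where*

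$$\epsilon^*=\max\{a,\ (e^{a}-1)\ln(1/\delta)\}. \tag{4}$$

*In particular, (1) holds whenever $\varepsilon'\Delta\le1$.*

*Proof:* Let $c$ and $c'$ agree except at participant $l$, and name them so that $c'_l\le c_l$. Fix a set $\mathcal S$ of lists, and put

$$x=\Pr[\mathcal M(c)\in\mathcal S],\qquad y=\Pr[\mathcal M(c')\in\mathcal S],\qquad\lambda=e^a.$$

On both inputs, PriCSS is a random walk on the same finite tree of partial winner lists. Passing from $c$ to $c'$ multiplies the weight of an edge that appends $l$ by $\exp(\varepsilon'(c_l-c'_l)/|Q_l|)\in[1,\lambda]$, and leaves all other weights unchanged. Each path appends $l$ at most once, so Lemma 1 applies.

For $\mathcal S$, the lemma gives $y\ge x^{\lambda}$. Thus either $x\le\delta$ or $y\ge\delta^{\lambda-1}x$, and in both cases

$$x\le e^{(\lambda-1)\ln(1/\delta)}\,y+\delta. \tag{5}$$

For the complement of $\mathcal S$, the lemma and (2) give $1-y\ge(1-x)^\lambda\ge1-\lambda x$, so

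$$y\le e^{a}x. \tag{6}$$

These are the two directions required by Definition 1, with the parameter (4).

Finally, if $a\le1$, then $e^a-1\le(e-1)a$ by convexity. Both terms in (4) are then less than $(e-1)a\ln(e/\delta)$, which gives (1). ■

### B. Other Selection Rules

The proof uses little about PriCSS, and it also covers the repeated exponential mechanism as formulated in [7].

**Corollary 3.** *Consider a mechanism that makes a fixed finite number of selections from finite candidate sets, each determined by the list $h$ of earlier selections. On data set $D$, it selects candidate $i$ with probability proportional to $\exp(q(D,h,i))$. Suppose that adding a record never lowers a score, and raises the total score along any possible output by at most $a$. Then, for $0<\delta<1$, the output is $(\epsilon^*,\delta)$-differentially private under addition or removal of one record, with $\epsilon^*$ as in (4).*

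*Proof:* Adding a record multiplies each edge weight by the exponential of its score increase. Lemma 1 therefore applies with $\lambda=e^a$, and (5) and (6) follow as before. ■

## VI. Evaluation of the Bound

In this section, we examine how much room Theorem 2 leaves. Nothing here is needed for its proof.

Jin and Zhang set $\varepsilon'=\varepsilon/(e\Delta\ln(e/\delta))$. The condition $a\le1$ then reads $\varepsilon\le e\ln(e/\delta)$, which includes every $\varepsilon\le4.6$ when $\delta\le1/2$. Their simulations use $\delta=1/4$ with $\varepsilon=0.1$ or $1.5$. For these values, (1) gives privacy parameters of about $0.063$ and $0.948$, whereas (4) gives about $0.022$ and $0.361$.

We first show that the inequality $y\ge x^\lambda$ cannot be improved.

**Theorem 4.** *Fix $\varepsilon'>0$ and $s\in(0,1)$, and let $\lambda=e^{\varepsilon'\Delta}$. There is a sequence of neighboring PriCSS inputs and events about the ordered winner list for which $x\to s$ and $y\to s^\lambda$, with $x,y$ as in the proof of Theorem 2.*

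*Proof:* Let $n$ participants bid for $n$ distinct single subtasks. In $c$, every cost is $c_{\max}$. In $c'$, participant $l$ claims $c_{\min}$ instead. Let $\mathcal S$ be the event that $l$ is among the last $k=\lceil sn\rceil$ winners.

Under $c$, the order is uniform, so $x=k/n$. Under $c'$, participant $l$ has $\lambda$ times the weight of each rival. By Lemma 1 and (2),

$$\Big(\frac kn\Big)^{\lambda}\le y=\prod_{j=k}^{n-1}\frac{j}{j+\lambda}\le\prod_{j=k}^{n-1}\Big(1-\frac1{j+\lambda}\Big)^{\lambda}=\Big(\frac{k+\lambda-1}{n+\lambda-1}\Big)^{\lambda}.$$

Both ends tend to $s^\lambda$ as $n\to\infty$. ■

We next show that the condition $\varepsilon'\Delta\le1$ cannot simply be dropped from (1). We do not claim that $1$ is the best threshold.

**Theorem 5.** *For every $0<\delta\le1/2$, there are a bundle limit $\gamma$, a parameter $\varepsilon'>1/\Delta$ and neighboring inputs with costs in $[0,1]$ for which (1) fails, even if only the unordered winner set is published.*

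*Proof:* Let $C=(e-1)\ln(e/\delta)$, and fix $m$ with $H_m=\sum_{k=1}^m1/k>C$. Take $\gamma=m$ and subtasks $1,\dots,m$ from different tasks. Use the cost range $[0,1]$, and let $\varepsilon'=a=m!\ln b$ for an integer $b\ge3$.

Participant $l$ bids for all $m$ subtasks. For each $k$, an integer number $4m\,e^{a(1-1/k)}$ of rivals bid for subtask $k$ alone at cost $1$. While that subtask is uncovered, their total weight is $4m\,e^{-a/k}$. Let $\mathcal S$ be the event that $l$ does not win.

Suppose that $c_l=1$. When $k$ subtasks remain, $l$ has weight $e^{-a/k}$. Some remaining subtask has index at least $k$, so the rivals have total weight at least $4m\,e^{-a/k}$. Thus $l$ is drawn with conditional probability at most $1/(4m)$ in each of at most $m$ rounds, and $\mathcal S$ has probability at least $3/4$.

Suppose instead that $c_l=0$. Then $l$ has weight $1$ in every round, so a rival covers subtask $k$ in a given round with conditional probability at most $4m\,e^{-a/k}$. For $l$ to lose, the rivals must cover all subtasks in one of $m!$ orders. Hence $\mathcal S$ has probability at most $m!\,(4m)^me^{-aH_m}$.

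If (1) held, we would have

$$\frac34\le m!\,(4m)^m\,e^{-a(H_m-C)}+\frac12,$$

which is false for large $b$. ■

## VII. Conclusions

In this paper, we derived the privacy theorem of PriCSS from the single inequality $y\ge x^\lambda$, proved by one induction with Bernoulli's inequality. For fixed bundles and a change in one cost, the argument protects the ordered winner list at every value of the selection parameter. It recovers and sharpens the bound of Jin and Zhang throughout the range $\varepsilon'\Delta\le1$ treated by their proof.
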